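# Statistical and Computational Limits of Reluctant Transfer Learning for Individualized Treatment Rules under Arbitrary Effect Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) for a small target study can be built by correcting regression coefficients fitted on a larger source study. For their Reluctant Transfer Learning (RTL) method, Oh and Qian (2025) bound the estimation part of the regret by $\{p/\min(n_s,n_t)\}^{(1+\eta)/(2+\eta)}$. Here $p$ is the dimension, $n_s$ and $n_t$ are the sample sizes, and $\eta$ is the margin exponent. This bound never shows a gain from the source. We determine the optimal regret, up to logarithmic factors, for every coefficient shift $\theta$, sparse or not. It is $\{\sqrt{p/(n_s+n_t)}+\rho(\theta)\}^{1+\eta}$, with an explicit $\rho(\theta)\le\sqrt{p/n_t}$. An extension of RTL attains this rate from the source least squares coefficients, without knowing $\theta$ or $\eta$. No rule does better, even with all source records and the sorted magnitudes of $\theta$. We also locate a computational threshold. For a given source vector, a sequence of Lasso fits attains the rate if the best treatment is unique and $\eta\le2$. If $\eta>2$, or if $\eta>0$ and ties are allowed, statistical query algorithms with polynomially many queries cannot attain it.

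## 1 Introduction

In a multi-site trial, a small site may be able to obtain the fitted coefficients of a larger site but not its patient records. Treatment effects can differ between the sites in a few large components, in many small ones, or in both. The small site needs to know how much the borrowed coefficients are worth and how to use them safely.

Several methods correct source coefficients with an $\ell_1$ penalty (Takada and Fujisawa, 2020; Bastani, 2021; Li, Cai and Li, 2022), and related methods exist for $Q$-learning (Chen, Li and Jordan, 2022; Luo, Gan and Cong, 2026). Oh and Qian (2025) developed this approach for multi-armed ITRs. They convert a mean squared error bound into regret through the inequality of Qian and Murphy (2011), which raises it to the power $(1+\eta)/(2+\eta)$. Transfer of decision rules has also been studied under nonparametric posterior drift (Cai and Wei, 2021), low-dimensional transformations of the rule (Wang and Ning, 2025), and tilted boundaries in fixed dimension (Chen and Feng, 2026).

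Better exponents are known in single-population problems. Pointwise error bounds give the exponent $(1+\eta)/2$ (Audibert and Tsybakov, 2007; Hu, Kallus and Mao, 2022). For classes with sup-norm entropy of order $\epsilon^{-2}$, Audibert and Tsybakov obtain the exponent $(1+\eta)/(4+\eta)$ by exhaustive search. Both exponents reappear below. To our knowledge, earlier work does not determine the regret attainable for a general shift, or when it is attainable efficiently.

This paper addresses both questions. Our procedure combines Maurey's sampling argument, as used by Schapire et al. (1998), with pairwise robust tests (Birgé, 2006; Lugosi and Mendelson, 2020) and a variant of Lepski's (1990) method. Its polynomial-time version refits near the decision boundary, as in margin-based active learning (Balcan, Broder and Zhang, 2007). The lower bounds use sparse mixtures as in Collier, Comminges and Tsybakov (2017), and the correlation method of Feldman et al. (2017). Diakonikolas et al. (2023) proved a related computational gap for noisy halfspaces.

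Section 2 gives the method and its regret bounds, and Section 3 gives the lower bounds. Section 4 evaluates the rate for common source models. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Reluctant Transfer Learning with Local Corrections

The target data are $n=n_t$ independent copies of $(O,A,Y)$: covariates, one of finitely many treatments, and an outcome. We take $n\ge4$ even. Let $Q^o(o,a)=E(Y\mid O=o,A=a)$. A rule $\pi$ has value $V(\pi)=EQ^o(O,\pi(O))$ and regret $\mathrm{Reg}(\pi)=\max_{\pi'}V(\pi')-V(\pi)$.

Let $\Phi=\phi(O,A)\in\mathbb R^p$ be the feature vector, and let $\beta_t^*$ minimize $E(Y-\Phi^\top\beta)^2$. The source supplies a vector $\hat\beta_s$, independent of the target data. For a function $g$ of $(o,a)$, write $\|g\|^2=Eg(O,A)^2$.

Let $\Delta(o)$ be the difference between the largest value of $Q^o(o,\cdot)$ and the largest value strictly below it, with $\Delta(o)=\infty$ if there is none. A model has *no ties* if the best treatment is almost surely unique. We use the following conditions.

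- **(B1)** $\mathrm{Var}(Y\mid O,A)\le1$ and $\gamma^2:=\|\phi^\top\beta_t^*-Q^o\|^2\le1$.
- **(B2)** $\|\phi(o,a)\|_\infty\le1$ for all $(o,a)$.
- **(B3)** The eigenvalues of $\Sigma=E\Phi\Phi^\top$ lie in $[b,B]$, where $b>0$.
- **(B4)** $P(A=a\mid O)\ge1/S$ for all $a$, and $P\{\Delta(O)\le\epsilon\}\le C\epsilon^\eta$ for all $\epsilon>0$, where $\eta\ge0$.
- **(B5)** $\beta_t^*-\hat\beta_s=\theta+\zeta$, where $\theta$ is fixed and $Ee^{x^\top\zeta}\le e^{\|x\|_2^2/(2n_0)}$ for all $x$ and some $n_0\in(0,\infty]$.

**Remark.** Conditions (B2)–(B4) are those of Oh and Qian, after scaling. Condition (B1) is a conditional form of their finite-variance assumption. Their proof also uses a conditional form when it factors $E\{\|\Phi\|_2^2(Y-\Phi^\top\beta_t^*)^2\}$.

Condition (B5) excludes no source estimator, since one may condition on $\hat\beta_s$ and take $\zeta=0$ and $n_0=\infty$. For an unbiased source estimator, $\theta$ is the population shift and $n_0$ is the effective source sample size.

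### 2.1 Estimation

Fix an integer $L\ge2\log(2np)$ and split the target sample into halves $\mathcal D_1$ and $\mathcal D_2$. A number is *dyadic* if it is an integer power of two. To *project* a number onto $x\pm w$ is to take the nearest point of $[x-w,x+w]$. Blocks of data are consecutive and of equal size, with any remainder dropped. A median of an even number of values is the midpoint of the central two.

**Step 1 (RTL).** With $E_1$ denoting the average over $\mathcal D_1$, compute
$$\tilde\theta\in\arg\min_\vartheta\ E_1\{Y-\Phi^\top(\hat\beta_s+\vartheta)\}^2+\sqrt{L/n}\,\|\vartheta\|_1 .$$
Put $\tilde Q=\phi^\top(\hat\beta_s+\tilde\theta)$ and $Y'=Y-\tilde Q(O,A)$.

**Step 2 (correction at each scale).** For each dyadic $t\in[1/n,n]$, the candidate corrections are $0$ and the functions
$$g=\frac{t}{\sqrt{mL}}\,\phi^\top(\xi_1+\dots+\xi_m),\qquad \xi_i\in\{0,\pm e_1,\dots,\pm e_p\},\quad 1\le m\le\frac n{12L}.$$
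Let $m(g)$ be the least $m$ representing $g$, with $m(0)=0$. Define
$$\mathrm{pen}(g)=16000(1+t^2)Lm(g)/n,\qquad Z_{g,g'}=\mathbf 1\{|g'-g|>8t\}\,\{\mathrm{sgn}(g'-g)(Y'-g)-4t\}.$$
For $g\ne g'$, divide $\mathcal D_2$ into $3L\{m(g)+m(g')\}$ blocks. Let $T(g,g')$ be $t$ times the median of the block means of $Z_{g,g'}$, and put $T(g,g)=0$. Choose
$$\hat g_t\in\arg\min_g\Big[\mathrm{pen}(g)+\max_{g'}\{T(g,g')-\mathrm{pen}(g')\}\Big].$$
For all other dyadic $t$, put $\hat g_t=0$. Start from $F=0$. For dyadic $t\ge1/n$ in increasing order, project $F$ pointwise onto $\hat g_t\pm11t$. Nothing changes after the first $t>n$.

**Step 3 (protection against negative transfer).** Divide the whole target sample into $2L$ blocks, of size $n_b$. If $n_b=0$, or if some block's empirical second moment matrix of $\Phi$ has an eigenvalue below $b/2$, put $\hat Q=\tilde Q+F$. Otherwise, let $\bar Q$ be the pointwise median of the blockwise least squares fits of $Y$ on $\Phi$. Obtain $\hat Q$ by projecting $\tilde Q+F$ onto $\bar Q\pm6\sqrt{2p/(bn_b)}$.

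The estimated ITR is $\hat\pi(o)\in\arg\max_a\hat Q(o,a)$.

Step 2 is an exhaustive search. The following replacement uses only Lasso fits.

**Step 2′ (refitting near the boundary).** Divide $\mathcal D_2$ into one block for each dyadic $t\in[1/n,1/2]$. Let $F_1=0$ and let $G_1$ be the covariate space. For these $t$ in decreasing order:

1. Let $G_t$ be the set of $o\in G_{2t}$ at which the two largest values of $(\tilde Q+F_{2t})(o,\cdot)$ differ by at most $20t$.
2. On the $N$ observations of block $t$ with $O\in G_t$, let $\hat v_t$ minimize $E_N(Y'-\Phi^\top v)^2+LN^{-1/2}\|v\|_1$. Put $\hat v_t=0$ if $N=0$.
3. On $G_t$, let $F_t$ be the projection of $\phi^\top\hat v_t$ onto $F_{2t}\pm2t$. Elsewhere let $F_t=F_{2t}$.

Take the last $F_t$ as $F$.

### 2.2 Regret bounds

Put $u_j=\min(|\theta_j|,n^{-1/2})$. The cost of the shift is
$$\rho(\theta)=\sqrt{\frac pn}\ \wedge\ \min_{J\subseteq\{1,\dots,p\}}\left[\|u_{J^c}\|_2^{2/(2+\eta)}+\min\left\{\|u_J\|_1,\Big(\frac{\|u_J\|_1^2}{n}\Big)^{1/(4+\eta)}\right\}\right].\tag{1}$$
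Define $\bar\rho(\theta)\ge\rho(\theta)$ by replacing the inner minimum in braces by $\|u_J\|_1$. Write
$$\Lambda=\sqrt{\frac p{n_0+n}}+\rho(\theta),\qquad \Gamma=\gamma^2+e^{-L}.$$
Positive constants $c$ and $K$ depend only on $(b,B,S,C,\eta)$ and may change between occurrences.

**Theorem 1.** *Suppose (B1)–(B5) hold and $L^2\Lambda\le c$. With probability at least $1-K\log(2p)/L$, the rule from Steps 1–3 satisfies*
$$\mathrm{Reg}(\hat\pi)\le K\Big\{\Gamma^{(1+\eta)/(2+\eta)}+(L\Lambda)^{1+\eta}\Big\}.\tag{2}$$

**Theorem 2 (polynomial time).** *Suppose (B1)–(B5) hold.*

*(a) If Step 2 is omitted, so that $F=0$, Theorem 1 holds with $\bar\rho$ in place of $\rho$.*

*(b) Suppose there are no ties, and that either $\eta\le1$, or $\eta\le2$ and $\zeta=0$. Let $\epsilon_0=\Gamma^{1/(2+\eta)}+\Lambda+1/n$ and assume $L^3\epsilon_0\le c$. With probability at least $1-K\log(2p)/L$, the rule from Steps 1, 2′ and 3 satisfies $\mathrm{Reg}(\hat\pi)\le K(L^3\epsilon_0)^{1+\eta}$.*

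**Remarks.**

1. With $L=\lceil2\log^2(2np)\rceil$, the failure probability tends to zero and $e^{-L}$ decays faster than every power of $n$.
2. The approximation term in (2) has the same order as that of Oh and Qian. Since $\Lambda\le2\sqrt{p/n_t}$, the estimation term is at most $(p/n_t)^{(1+\eta)/2}$ up to logarithms, however poor the source. This is a polynomial improvement whenever $\eta>0$ and $p\le n_t^{\kappa}$ for some $\kappa<1$. When $\eta=0$ and the shift is large and dense, (2) can be worse by the factor $L$.
3. When $\theta=0$, the two sample sizes add. The theorems also allow $p>n_t$ and do not require the sample covariance matrix to converge.

## 3 Optimality

In this section $b\le1/2$, $B\ge2$, $S\ge2$ and $C\ge2^\eta$. For $\theta^\circ\in\mathbb R^p$, let $\Theta(\theta^\circ)$ contain the vectors whose $j$th largest absolute entry is at most that of $\theta^\circ$, for every $j$. On this set, $\rho\le\rho(\theta^\circ)$ and $\bar\rho\le\bar\rho(\theta^\circ)$.

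### 3.1 All procedures

Suppose both samples are fully observed, share a design, and follow linear models with $N(0,1)$ errors and coefficients $\beta_s^*$ and $\beta_t^*$. The case $n_s=\infty$ means that $\beta_s^*$ is revealed.

**Theorem 3.** *Let $p\ge2$, and let $\theta^\circ$ be any vector with $\Lambda^\circ:=\sqrt{p/(n_s+n)}+\rho(\theta^\circ)\le1$. For every procedure there is such a model, with $\beta_t^*-\beta_s^*\in\Theta(\theta^\circ)$ and a target satisfying (B1)–(B4) without ties, in which*
$$P\Big[\mathrm{Reg}(\hat\pi)\ge c\big\{\Lambda^\circ/\log^{3/2}(ep)\big\}^{1+\eta}\Big]\ge1/50 .$$

Conditionally on the source design, source least squares satisfies (B5) with $n_0=n_s\lambda_{\min}(\hat\Sigma_s)$. This is at least $bn_s/2$ with high probability when $n_s\ge KpL$. If $n_s\le n$, Remark 2 already suffices. Hence Theorems 1 and 3 match up to logarithms for every shift profile, and releasing only coefficients costs at most logarithmic factors.

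### 3.2 Statistical query procedures

A statistical query (SQ) algorithm knows $\hat\beta_s$ and the design, and adaptively submits functions $\psi(O,A,Y)\in[0,1]$. For a query with mean $q$, the $\mathrm{VSTAT}(n)$ oracle returns any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$ (Feldman et al., 2017).

**Theorem 4.** *Fix an integer $\nu\ge1$ and a possibly randomized SQ algorithm making at most $p^\nu$ queries. There are constants $c_\nu,K_\nu>0$, depending only on $\nu$ and $\eta$, such that each bound below holds with probability at least $3/8$ for some valid oracle and some model satisfying (B1)–(B4) with $\gamma=0$.*

*(a) If $\theta^\circ$ has at most $p^{1/3}$ nonzero entries and $\bar\rho(\theta^\circ)\le1$, then*
$$\mathrm{Reg}(\hat\pi)\ge c_\nu\{\bar\rho(\theta^\circ)/\log(ep)\}^{1+\eta},$$
*in a model with $\beta_t^*-\hat\beta_s\in\Theta(\theta^\circ)$ and with ties allowed.*

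*(b) If $s$ is an integer with $K_\nu\sqrt n\le s\le\min(n,p^{1/3})$, then $\mathrm{Reg}(\hat\pi)\ge c_\nu s/n$, in a model without ties where $\beta_t^*-\hat\beta_s$ has at most $s$ nonzero entries.*

Part (a) matches Theorem 2(a). To see the gaps, take $s=n^\kappa$ shifted coordinates of size at least $n^{-1/2}$, where $1/2<\kappa<1$, and let $p\ge s^3$ be polynomial in $n$. Theorem 1 bounds the regret by $(s/n)^{2(1+\eta)/(4+\eta)}$, up to logarithms. With ties, SQ algorithms incur $(s/n)^{(1+\eta)/(2+\eta)}$, which is polynomially larger for every $\eta>0$. Without ties they incur at least $s/n$, which is polynomially larger exactly when $\eta>2$. Thus, for SQ algorithms, both the absence of ties and the restriction $\eta\le2$ are necessary to reach the optimal rate when $\eta>0$.

## 4 Application to Common Source Models

Here we assume $\gamma=0$ and suppress logarithmic factors.

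**A source known only to be accurate.** Oh and Qian allow any source estimator with $\ell_2$ error of order $\sqrt{p/n_s}$. Suppose $n_s\ge n_t$ and the populations agree, so that $\theta$ is this error. Taking $J=\emptyset$ and $J=\{1,\dots,p\}$ in (1) gives the regret
$$\min\Big\{(p/n_t)^{(1+\eta)/2},\ (p/n_s)^{(1+\eta)/(2+\eta)},\ (p^2/n_s)^{(1+\eta)/2}\Big\}.$$
Theorem 2(a) attains this rate. Lemma 6 below, with $m=p$ and $a=n_s^{-1/2}$, shows that it is sharp if only the accuracy of the source is known. An unbiased source as in (B5) instead gives $(p/n_s)^{(1+\eta)/2}$. Two equally accurate source estimators can therefore differ polynomially in their value to the target.

**Many small shifts.** Suppose $\zeta=0$ and $\|\theta\|_q\le r$, where $1\le q\le2$. Define $\epsilon$ by $\epsilon^{2+q\eta/2}=r^qn^{q/2-1}$. Put $x=\sqrt{\epsilon^\eta/n}$ and $J=\{j:u_j>x\}$. Then $\|u_{J^c}\|_2^2\le r^qx^{2-q}$ and $\|u_J\|_1\le r^qx^{1-q}$, so $\rho(\theta)\le2\epsilon$. The regret is at most
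$$\big(r^qn_t^{q/2-1}\big)^{2(1+\eta)/(4+q\eta)}.$$
Converting the usual squared error rate $r^qn_t^{q/2-1}$ by the Qian–Murphy inequality gives the larger denominator $4+2\eta$ in the exponent.

**A Lasso source.** If the populations agree and the source estimator has $\ell_1$ error $k/\sqrt{n_s}$, the case $q=1$ gives $(k/\sqrt{n_sn_t})^{2(1+\eta)/(4+\eta)}$. The samples then enter through the geometric mean of their sizes.

## 5 Discussion

The optimal regret of coefficient transfer is determined by the pooled sample size and by the functional $\rho$ of the shift. In the common case of no ties and $\eta=1$, penalized regressions attain it.

The results have several limitations. The bounds match only up to logarithms and the additive terms displayed in Theorems 1 and 2. The procedure uses a variance bound and $b$, its constants are not tuned for practice, and $\hat Q$ is generally nonlinear. The lower bounds are worst-case over designs satisfying (B2) and (B3), so particular designs may be easier. Theorem 4 concerns SQ algorithms and does not cover all polynomial-time algorithms. Without ties, we have not determined the efficient rate for every shift when $\eta>2$, or when $1<\eta\le2$ and $\zeta\ne0$.

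## Appendix

### A.1 Preliminaries

We use five elementary facts.

- **(F1)** If $W$ is centered and sub-Gaussian with variance proxy $v$, integrating its tail gives $E(|W|-t)_+^2\le4ve^{-t^2/(2v)}$.
- **(F2)** If $W_1,\dots,W_k$ are independent with $EW_i^2\le s^2$, then $P(|\mathrm{med}_iW_i|>x)\le(2s/x)^k$. Indeed, at least half of the $|W_i|$ must exceed $x$, and there are at most $2^k$ subsets.
- **(F3)** For $N$ independent copies of $(\Phi,W)$, symmetrization and (B2) give $E\|(E_N-E)\Phi W\|_\infty^2\le K\log(2p)EW^2/N$.
- **(F4)** (Maurey.) If $\|v\|_1\le H$, take independent $\xi_i\in\{0,\pm e_1,\dots,\pm e_p\}$ with mean $v/H$, and put $\tilde v=(H/m)\sum_{i\le m}\xi_i$. At each $(o,a)$, $\phi^\top(\tilde v-v)$ is sub-Gaussian with proxy $H^2/m$. The vector $\tilde v$ lies in a set of size at most $(2p+1)^m\le e^{mL}$ that does not depend on $v$.
- **(F5)** The projection $y'$ of $y$ onto an interval $I$ satisfies $|y'-x|\le\mathrm{dist}(x,I)+\min(|y-x|,|I|)$.

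Let $\ell(o)=\max_aQ^o(o,a)-Q^o(o,\hat\pi(o))$. Then $\ell\le2\max_a|\hat Q-Q^o|$, and $\ell>0$ implies $\ell\ge\Delta$. If $\ell\le\epsilon+W$ with $W\ge0$, splitting according to whether $\ell\le2\epsilon$ gives
$$\mathrm{Reg}(\hat\pi)\le C(2\epsilon)^{1+\eta}+2EW.\tag{3}$$
Also, $E\max_ag(O,a)\le S\,Eg(O,A)$ for $g\ge0$. Hence, for every $\epsilon>0$,
$$\mathrm{Reg}(\hat\pi)\le K\{\epsilon^{1+\eta}+E(|\hat Q-Q^o|-\epsilon)_+\}.\tag{4}$$
We often combine this with $E(|g|-\epsilon)_+\le\|g\|^2/\epsilon$.

The first lemma is a restricted eigenvalue bound of a known type (Rudelson and Zhou, 2013).

**Lemma 1.** *Take $N\le n$ independent observations from any law satisfying (B2). With probability at least $1-Ke^{-L}$, every $v$ satisfies*
$$E(\Phi^\top v)^2\le KE_N(\Phi^\top v)^2+KL^3\|v\|_1^2/N.$$

*Proof.* Let $\|v\|_1=1$. For dyadic $t\in[n^{-1/2},1]$, use (F4) with $H=1$ and $m=\lceil L/t^2\rceil$. At each point, $|\phi^\top(\tilde v-v)|>t$ has probability at most $2/n$.

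By Chernoff's bound, a fixed event $\mathcal E$ violates $P(\mathcal E)\le2P_N(\mathcal E)+24mL/N$ with probability at most $e^{-3mL}$. Apply this to all events $\{|\Phi^\top\tilde v|>2t\}$, at each of the at most $L$ scales. Averaging over $\tilde v$ gives, simultaneously in $v$ and $t$,
$$P(|\Phi^\top v|>3t)\le2P_N(|\Phi^\top v|>t)+KL^2/(Nt^2).$$
Multiply by $t^2$ and sum. For $y\in[0,1]$ we have $y^2\le36/n+36\sum_tt^2\mathbf 1(y>3t)$ and $\sum_tt^2\mathbf 1(y>t)\le2y^2$, which proves the claim. ∎

Write $f=Q^o-\tilde Q$.

**Lemma 2 (Step 3).** *With probability at least $1-Ke^{-L}$, there is a function $R\ge0$ with $\|R\|^2\le K\Gamma$ such that $|\hat Q-Q^o|\le|F-f|+R$. If $pL^2\le cn$, then also $|\hat Q-Q^o|\le K\sqrt{pL/n}+R$.*

*Proof.* If the projection is skipped, the first claim holds with $R=0$. We may therefore assume $n_b\ge p$. Let $W_k(o,a)$ be the fit of block $k$ minus $\phi^\top\beta_t^*$ if that block passes the eigenvalue check, and zero otherwise.

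Given the block's design, $W_k$ has variance at most $v=2p/(bn_b)\le2/b$ and mean $\phi^\top y_k$. Here $y_k$ is the block's least squares coefficient for $Q^o-\phi^\top\beta_t^*$, or zero if the check fails. Least squares is an orthogonal projection, so $E\|y_k\|_2^2\le2\gamma^2/b$. Thus $EW_k^2\le s^2:=v+\omega^2$ at each point, where $\omega(o,a)^2=E\{\phi(o,a)^\top y_k\}^2$ and $\|\omega\|^2\le K\gamma^2$.

Integrating (F2) gives $E(|\mathrm{med}_kW_k|-6s)_+^2\le72s^23^{-2L}$. By Fubini's theorem and Markov's inequality, $\|(|\mathrm{med}_kW_k|-6s)_+\|^2\le e^{-L}$ with probability at least $1-Ke^{-L}$. When the projection is made, take
$$R=(|\bar Q-Q^o|-6\sqrt v)_+\le(|\mathrm{med}_kW_k|-6s)_++6\omega+|Q^o-\phi^\top\beta_t^*|.$$
Both bounds then follow from (F5).

Finally, $\|\Phi\|_2^2\le p$. By the matrix Chernoff bound (Tropp, 2012), a block fails the check with probability at most $p\exp\{-n_bb/(8p)\}$. This is at most $e^{-2L}$ if $pL^2\le cn$. ∎

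### A.2 Proofs of Theorem 1 and Theorem 2(a)

Choose a dyadic $\epsilon$ between $\Gamma^{1/(2+\eta)}+K_1L\Lambda$ and twice that number, where $K_1$ is a large constant. If $\sqrt{p/n}\le\sqrt2\Lambda$, then (2) follows from (4) and the second bound of Lemma 2, whatever $F$ is.

Assume from now on that $\sqrt{p/n}>\sqrt2\Lambda$. Then $n_0>n$, and some set $J$ attains (1). Put $h=\|u_J\|_1$, $\delta=\|u_{J^c}\|_2$ and $\tau=2\sqrt{pL/n_0}$. We have
$$\tau\le3\sqrt L\Lambda,\qquad\delta^2\le\Lambda^{2+\eta},\qquad\text{and either }h\le\Lambda\text{ or }h^2/n\le\Lambda^{4+\eta}.\tag{5}$$
In particular, $U:=\|u\|_2^2\le\delta^2+\min(h^2,h/\sqrt n)\le2\Lambda^2$.

**Lemma 3 (Step 1).** *With probability at least $1-K\log(2p)/L$, we can write $f=\phi^\top v+f_1+f_2$, where*
$$\|v\|_1\le H:=K\sqrt Lh,\quad\|\phi^\top v\|^2\le KLh/\sqrt n,\quad|f_1|\le\tau,\quad\|f_2\|^2\le D:=K(\Gamma+L\delta^2).$$

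*Proof.* Let $\lambda=\sqrt{L/n}$ and $I=\{j:|\theta_j|>n^{-1/2}\}$. Put $z=\theta_{I^c}$ and $d=\tilde\theta-\theta_I$.

The noise $W=Y-\Phi^\top(\hat\beta_s+\theta)$ satisfies $E(\Phi W\mid\zeta)=\Sigma\zeta$ and $EW^2\le2+p/n_0\le3$. By (B5), $E\|\Sigma\zeta\|_\infty^2\le K\log(2p)/n_0$. By (F3) and Markov's inequality, with the stated probability,
$$\|E_1\Phi W\|_\infty\le\lambda/4,\qquad E_1(\Phi^\top z)^2\le BLU,$$
and Lemma 1 holds on $\mathcal D_1$. Comparing the Lasso objective at $\tilde\theta$ and at $\theta_I$ gives
$$E_1\{\Phi^\top(d-z)\}^2+\tfrac\lambda2\|d\|_1\le E_1(\Phi^\top z)^2+2\lambda\|d_I\|_1.$$
Put $x=E_1(\Phi^\top d)^2+\lambda\|d\|_1$. Since $\lambda^2|I|\le LU$, this inequality and Lemma 1 yield
$$x\le4BLU+4\sqrt{LU}\,\|d\|_2,\qquad\|d\|_2\le K(\sqrt x+Lx).$$
As $L^3U\le2c^2$, for small $c$ these imply $x\le KLU$. Hence $\|d\|_2^2\le KLU$ and $\|d\|_1\le K\sqrt{Ln}\,U$.

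If $\delta^2\le h/\sqrt n$, then $U\le2h/\sqrt n$, and we take $v=z_J-d$. Otherwise $U\le2\delta^2$, and we take $v=z_J$. In both cases $v$ has the stated bounds, and $w=z-d-v$ has $\|w\|_2^2\le KL\delta^2$. Moreover,
$$f=\phi^\top v+\phi^\top w+\phi^\top\zeta+(Q^o-\phi^\top\beta_t^*).$$
Let $f_1$ be $\phi^\top\zeta$ truncated to $[-\tau,\tau]$. At each point, $\phi^\top\zeta$ is sub-Gaussian with proxy $p/n_0$. By (F1) and Markov's inequality, $\|\phi^\top\zeta-f_1\|^2\le e^{-L}$ with probability at least $1-4e^{-L}$. The remaining terms form $f_2$. ∎

Condition on $\mathcal D_1$ and $\hat\beta_s$ in the event of Lemma 3, and define
$$\mu(t)=t^{-2}\big\{D+(1+t^{-2})L^2H^2n^{-1}\mathbf 1(t<H)\big\}.$$

**Lemma 4 (Step 2).** *With probability at least $1-Ke^{-L}$, every dyadic $t\ge\tau$ satisfies $P(|F-f|>22t)\le K\mu(t)$.*

*Proof.* We first show that
$$P(|\hat g_t-f|>11t)\le K\mu(t).\tag{6}$$
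By (5), $H\le n$. If $t\notin[1/n,n]$, then $\hat g_t=0$. In that case either $t\ge H$, and (6) is Markov's inequality for $f_2$, or $t<\min(H,1/n)$, and $\mu(t)\ge1$.

Now let $t\in[1/n,n]$. We choose a comparison candidate $g^o$ and write $r=(|f-g^o|-2t)_+$. If $t\ge H$, take $g^o=0$, so that $\|r\|^2\le D$. If $t<H$, put $m=\lceil LH^2/t^2\rceil$. When $m>n/(12L)$, we have $\mu(t)\ge L^2H^2/(nt^2)\ge1/24$, and (6) is trivial. Otherwise, (F4) with radius $t\sqrt{m/L}\ge H$ and (F1) give a candidate $g^o$ with
$$\|(|g^o-\phi^\top v|-t)_+\|^2\le4t^2e^{-L/2}\le4t^2/n.$$
For either choice of $g^o$,
$$\|r\|^2+\mathrm{pen}(g^o)\le Kt^2\mu(t).\tag{7}$$

For a candidate $g$, let $q_g=P(|g-g^o|>8t)$. By (B1),
$$EZ_{g^o,g}\le-2tq_g+\sqrt{q_g}\,\|r\|,\qquad EZ_{g^o,g}^2\le72(1+t^2)q_g+2\|r\|^2.$$
For $g\ne g^o$, each of the $k=3L\{m(g)+m(g^o)\}$ blocks has size at least $n/(4k)$. By (F2), the median of the block means is within $12(kEZ_{g^o,g}^2/n)^{1/2}$ of its target, except with probability $e^{-k}$. These probabilities sum to at most $Ke^{-L}$ over all $g$ and $t$. Outside the exceptional event, three uses of $xy\le(x^2+y^2)/2$ give
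$$\begin{aligned}T(g^o,g)&\le-t^2q_g+\|r\|^2+5328(1+t^2)k/n\\&\le-t^2q_g+\|r\|^2+\mathrm{pen}(g)+\mathrm{pen}(g^o).\end{aligned}$$
This also holds for $g=g^o$. So the criterion minimized in Step 2 is at most $\|r\|^2+2\,\mathrm{pen}(g^o)$ at $g^o$.

Pointwise, $Z_{g,g^o}+Z_{g^o,g}=(|g-g^o|-8t)_+\ge0$. Both statistics use the same blocks, so $T(g,g^o)\ge-T(g^o,g)$. The criterion at any $g$ is therefore at least $t^2q_g-\|r\|^2-2\,\mathrm{pen}(g^o)$. It follows that
$$t^2q_{\hat g_t}\le2\|r\|^2+4\,\mathrm{pen}(g^o).$$
Together with $t^2P(|f-g^o|>3t)\le\|r\|^2$ and (7), this proves (6).

Finally, consider a point at which $|\hat g_{t'}-f|\le11t'$ for all dyadic $t'\ge t$. The error of $F$ is at most $22t$ after the projection at scale $t$, or from the start if $t<1/n$. By (F5), later projections do not increase it. Sum (6) over $t'\ge t$, using $\mu(2t)\le\mu(t)/4$. ∎

**Proof of Theorem 1.** For large $K_1$, (5) gives $\tau\le\epsilon$ and $D\le K\epsilon^{2+\eta}$. It also gives either $H\le\epsilon$ or $L^2H^2/n\le K\epsilon^{4+\eta}$. Since $\epsilon\le K$, we obtain $\mu(\epsilon)\le K\epsilon^\eta$. By Lemmas 2 and 4,
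$$E(|\hat Q-Q^o|-23\epsilon)_+\le K\sum_{\text{dyadic }t\ge\epsilon}t\mu(t)+K\Gamma/\epsilon\le K\epsilon^{1+\eta}.$$
Inequality (4) completes the proof. ∎

**Proof of Theorem 2(a).** Define $\Lambda$ and $J$ using $\bar\rho$. Then (5) holds with $h\le\Lambda$, so Lemma 3 gives $|f|\le2\epsilon+|f_2|$. Apply Lemma 2 with $F=0$, and then (4). ∎

### A.3 Proof of Theorem 2(b)

The case $\sqrt{p/n}\le\sqrt2\Lambda$ was settled above. In the other case, condition on the event of Lemma 3. Choose a dyadic $\epsilon\in[K_1L^3\epsilon_0,2K_1L^3\epsilon_0]$, with $K_1$ large. For small $c$ we have $1/n\le\epsilon\le1/4$ and $\tau\le\epsilon$.

*One stage.* Condition on the stages before $t$, and let $q_t=P(O\in G_t)$. We claim that, with probability at least $1-K\log(2p)/L^2$,
$$P(O\in G_t,\ |\Phi^\top\hat v_t-f|>t)\le KL^3t^{-2}\big\{D+\tau^2q_t+H\sqrt{q_t/n}\,\mathbf 1(t<16H)\big\}.\tag{8}$$
Assume $q_t>0$, and let $\|\cdot\|_G$ be the $L_2$ norm conditional on $O\in G_t$. Put
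$$y=\|f-\phi^\top v\|_G^2\le2\tau^2+2D/q_t,\qquad\lambda=L/\sqrt{N\vee1},\qquad M=L^2y+\lambda H,$$
and $d=\hat v_t-v$. The block has size at least $n/(4L)$. Chernoff's bound gives $N\vee1\ge nq_t/(32L^2)$ except with probability $e^{-L}$, and then $\lambda\le6L^2/\sqrt{nq_t}$.

Given $N\ge1$, (F3) and Markov's inequality give $\|E_N\Phi(Y'-f)\|_\infty\le\lambda/4$ and $E_N(f-\Phi^\top v)^2\le L^2y$ with the claimed probability. Comparing the objective at $\hat v_t$ and at $v$ gives $E_N(\Phi^\top d)^2+\lambda\|d\|_1\le4M$. With Lemma 1 for the conditional law, we obtain
$$\|d\|_1\le4M/\lambda,\qquad\|\phi^\top d\|_G^2\le K(M+LM^2).$$
Both bounds also hold when $N=0$, since then $d=-v$.

The conditional probability of an error above $t$ is thus at most $KLM/t^2$; this is trivial if $M>1$. This bound gives (8) unless $\lambda H>L^2y$ and $t\ge16H$. In that remaining case $\|d\|_1\le8H\le t/2$, so the conditional probability is at most $4y/t^2$. This proves (8). There are at most $L$ stages, so we may assume (8) at all of them.

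*Accumulated error.* Define
$$X_1=(\max_a|f|-1)_+,\qquad X_t=X_{2t}+3t\,\mathbf 1\{o\in G_t,\ \max_a|\phi^\top\hat v_t-f|>t\}.$$
By induction,
$$\max_a|F_t-f|\le t+X_t\quad\text{on }G_t.\tag{9}$$
Indeed, if the indicator is zero, use (F5). If it is one, use $|F_t-F_{2t}|\le2t$.

We next show by induction that $EX_t\le\epsilon^{1+\eta}$ for dyadic $t\in[\epsilon,1]$. With no ties, $\Delta$ is the difference between the two largest values of $Q^o$. So (9) gives $\Delta\le24t+2X_{2t}$ on $G_t$, and the induction hypothesis yields
$$q_t\le C(26t)^\eta+\epsilon^{1+\eta}/t\le Kt^\eta.$$
Recall that $\eta\le2$, and that $\tau=0$ unless $\eta\le1$. By (8),
$$E(X_t-X_{2t})\le KL^3\big\{D/\epsilon+\tau^2\epsilon^{\eta-1}+Hn^{-1/2}\epsilon^{\eta/2-1}\mathbf 1(\epsilon<16H)\big\}.$$
The same bound holds for $EX_1$, by Lemma 3 and $(|f|-1)_+\le(|\phi^\top v|-\frac14)_++(|f_2|-\frac12)_+$. By (5), the bound is at most $KL^4(\epsilon_0/\epsilon)^2\epsilon^{1+\eta}$, which is at most $\epsilon^{1+\eta}/L$ for large $K_1$. There are at most $L$ terms, so the induction closes.

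*Regret.* Put $X=X_\epsilon$ and $R'=\max_aR$, with $R$ from Lemma 2. On $G_\epsilon$, later stages move $F_\epsilon$ by at most $2\epsilon$, so $\ell\le2(3\epsilon+X+R')$.

At a point of $G_t\setminus G_{t/2}$ with $t>\epsilon$, we have $F=F_t$, and (9) gives $\Delta>8t-2X$. If $\ell>0$ there, then $\Delta\le\ell\le2(t+X+R')$. Eliminating $t$ gives $\ell\le4X+3R'$.

Hence $\ell\le9\epsilon+4X+3(R'-\epsilon)_+$ everywhere, and (3) gives $\mathrm{Reg}(\hat\pi)\le K\epsilon^{1+\eta}$. ∎

### A.4 Proof of Theorem 3

We first reduce a general shift to a flat one.

**Lemma 5.** *Let $\epsilon=\rho(\theta)/\{2\log(ep)\}>0$. For some $m$, the $m$th largest entry $a$ of $u$ satisfies*
$$ma^2\ge\epsilon^{2+\eta},\qquad ma\ge\epsilon,\qquad ma\ge\sqrt n\,\epsilon^{2+\eta/2},\qquad p\ge n\epsilon^2.\tag{10}$$
*With $\bar\rho$ in place of $\rho$, the first two inequalities hold for some $m$.*

*Proof.* The last inequality follows from (1). Put $x=\max(\epsilon,\sqrt n\epsilon^{2+\eta/2})$. If the claim fails, every ordered entry satisfies $u_{(m)}^2<\epsilon^{2+\eta}/m$ or $u_{(m)}<x/m$. Let $J$ index the entries of the second kind. Then $\|u_{J^c}\|_2^2<\epsilon^{2+\eta}\log(ep)$ and $\|u_J\|_1<x\log(ep)$. This gives $\rho(\theta)<2\epsilon\log(ep)$, a contradiction. For $\bar\rho$, use $x=\epsilon$. ∎

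**Lemma 6.** *Let $p\ge2$, $m\le p$, $0<a\le n^{-1/2}$ and $0<\epsilon\le1$ satisfy (10). There is a design with the following property. For every procedure based on $n$ observations of $Y=\Phi^\top(e_p+\vartheta)+N(0,1)$, there is a $\vartheta$ with at most $m$ nonzero entries and $\|\vartheta\|_\infty\le a$ such that (B1)–(B4) hold without ties, and*
$$P\Big[\mathrm{Reg}(\hat\pi)\ge c\{\epsilon/\sqrt{\log(ep)}\}^{1+\eta}\Big]\ge1/50.$$

*Proof.* Put $p'=p-1$. After replacing $\epsilon$ by $\epsilon/2$ and $m$ by $\min(m,p')$, (10) holds with $p'$ in place of $p$. Let $\mu=\epsilon^\eta$ and
$$k=\Big\lfloor\min\Big\{\frac1\mu,\ m,\ \frac1{a\sqrt{n\mu}},\ \frac{p'}{nma^2}\Big\}\Big\rfloor\ge1,\qquad g=\Big\lfloor\min\Big\{\frac1\mu,\frac{p'k}m\Big\}\Big\rfloor\ge k.$$
Let $N$ be the largest power of two not exceeding $m/k$. Then $Ng\le p'$ and $nk^2a^2\le\min(1/\mu,2g)$. By (10), $\epsilon^2\le2kma^2\le4Nk^2a^2$. Consequently,
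$$n\mu\epsilon^2\le4N,\qquad n\epsilon^2/g\le8N,\qquad n\epsilon^4/k^2\le4N.\tag{11}$$

*The design.* Put $\alpha=\kappa\epsilon/\sqrt{\log(ep)}$, where $\kappa$ is a small absolute constant. Take disjoint sets $I_1,\dots,I_N\subseteq\{1,\dots,p'\}$ of size $g$, and an $N\times N$ Hadamard matrix $\mathsf H$. Let $A$ be a fair sign independent of $O$. There are two groups of patients.

- With probability $\alpha^\eta/2$, $O$ is uniform on $\{1,\dots,N\}$. Here $\phi_j=A\mathsf H_{Oi}$ for $j\in I_i$, and all other features vanish.
- Otherwise, $O$ is uniform on $\{-1,1\}^{p'}$ and $\phi=(O,A)$.

The groups are distinguishable from $O$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, because $g\alpha^\eta\le1$.

*The alternatives.* Let $\Omega$ contain the $\omega\in\{-1,1\}^N$ with $\|\mathsf H^\top\omega\|_\infty^2\le2N\log(200N)$. By Hoeffding's inequality, $|\Omega|\ge0.99\cdot2^N$. For $\omega\in\Omega$, put $w=\alpha\mathsf H^\top\omega/N$, so that $\|w\|_2=\alpha$.

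Draw independent uniform $k$-subsets $S_i\subseteq I_i$. Let $\vartheta=w_i/k$ on $S_i$, and zero elsewhere. This vector has at most $m$ nonzero entries. For small $\kappa$ they are bounded by $a$, because $\epsilon\le2\sqrt Nka$. In the first group $Q^o=A\alpha\omega_O$, so $\Delta=2\alpha$. In the second group $\Delta=2$. Thus (B1)–(B4) hold without ties.

*The likelihood ratio.* Let $P_\omega$ be the law of the data averaged over the subsets, and let $P_0$ be the law for $\vartheta=0$. For independent draws $\vartheta,\vartheta'$ with the same $\omega$,
$$E_0(dP_\omega/dP_0)^2=E_{\vartheta,\vartheta'}(Ee^W)^n,\qquad W=(\Phi^\top\vartheta)(\Phi^\top\vartheta').$$
In the first group $W=\alpha^2$. In the second, $W$ has mean $\vartheta^\top\vartheta'\ge0$, and both of its factors are sub-Gaussian with proxy $\alpha^2/k\le\kappa^2$. Using $e^W\le1+W+W^2e^{|W|}$, we obtain
$$Ee^W\le1+\mu\alpha^2+\vartheta^\top\vartheta'+K\alpha^4/k^2.$$

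Next, $n\vartheta^\top\vartheta'=\sum_ix_i|S_i\cap S_i'|$, where $x_i=nw_i^2/k^2\le1$. The hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Therefore
$$Ee^{n\vartheta^\top\vartheta'}\le\exp\Big\{\sum_i\frac{k^2}g(e^{x_i}-1)\Big\}\le e^{2n\alpha^2/g}.$$
By (11), $E_0(dP_\omega/dP_0)^2\le e^{K\kappa^2N}\le e^{N/16}$ for small $\kappa$.

*Conclusion.* Let $\mathcal E_\omega$ be the event that $\hat\pi$ differs from $\omega$ at fewer than $N/4$ points of the first group. Any fixed rule has this property for at most a fraction $e^{-N/8}$ of all sign vectors. So some $\omega\in\Omega$ has $P_0(\mathcal E_\omega)\le e^{-N/8}/0.99$. By the Cauchy–Schwarz inequality,
$$P_\omega(\mathcal E_\omega)\le(e^{-1/16}/0.99)^{1/2}<0.98.$$
The same bound holds for some $\vartheta$ in the mixture. Outside $\mathcal E_\omega$, the regret is at least $\alpha^{1+\eta}/4$. ∎

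**Proof of Theorem 3.** One of the two terms of $\Lambda^\circ$ is at least $\Lambda^\circ/2$.

For the term $\rho(\theta^\circ)$, use Lemmas 5 and 6 with $\beta_s^*=e_p$. The shift $\vartheta$ lies in $\Theta(\theta^\circ)$. The law of the source sample does not depend on $\vartheta$, so that sample only randomizes the procedure.

For the other term, take $\beta_s^*=\beta_t^*$. Apply Lemma 6 to the pooled sample, with $m=p$, $a=(n_s+n)^{-1/2}$ and $\epsilon=\sqrt p\,a$. ∎

### A.5 Proof of Theorem 4

*The family of models.* Let $d=\lfloor\log_2p\rfloor$. Take independent variables $X$ uniform on $\mathbb F_2^d$, $Z\in\{0,1\}$, and a fair sign $A$. The features are $A^Z(-1)^{y\cdot X}$ for $y\in\mathbb F_2^d$, together with $p-2^d$ further independent signs whose coefficients are zero. The covariate $O$ consists of $X$, $Z$ and these signs. Then $\Sigma$ is the identity.

For integers $i,j\ge0$ with $2^{i+2j}\le p^{1/3}$, define
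$$h(x)=\mathbf 1\{x_1=\dots=x_i=0\}\,(-1)^{x_{i+1}x_{i+2}+\dots+x_{i+2j-1}x_{i+2j}}.$$
Its Walsh expansion is supported on a subspace of size $2^{i+2j}$, with coefficients $\pm2^{-i-j}$.

Let $\theta$ be the coefficient vector of $x\mapsto\pm\alpha h(\mathsf Tx)$, where the sign is fair and $\mathsf T$ is a uniform invertible matrix over $\mathbb F_2$. The support $\mathcal U$ of $\theta$ is a uniform subspace of size $2^{i+2j}$. Under $P_\theta$, let $Y\in\{-1,1\}$ have conditional mean $\Phi^\top(\hat\beta_s+\theta)$.

Put $r=6\nu+1$ and $\kappa^2=2^{-r-11}$. In both parts we will ensure that
$$|\Phi^\top\hat\beta_s|\le1/4,\qquad\alpha\le1/2,\qquad\alpha2^{-i-j}\le\kappa/\sqrt n.\tag{12}$$

*One query.* Let $q_\theta$ be the mean of a query $\psi$ under $P_\theta$, and let $q_0$ be its mean when $\theta=0$. Write $E_*$ for expectation when $Y$ is an independent fair sign. Then $q_\theta-q_0=z^\top\theta$, where $z=E_*\{(\psi-q_0)Y\Phi\}$. By Bessel's inequality and (12),
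$$\|z\|_2^2\le E_*(\psi-q_0)^2\le\tfrac43q_0(1-q_0).$$

Let $\mathcal B=\{\theta:|z^\top\theta|>\|z\|_2/(4\sqrt n)\}$. Outside $\mathcal B$,
$$(q_\theta-q_0)^2\le\frac{q_0(1-q_0)}{12n}\le\frac{q_\theta(1-q_\theta)+|q_\theta-q_0|}{12n},$$
so $q_0$ is a valid answer under $P_\theta$.

We show that $P(\mathcal B)<p^{-\nu}/8$. A fixed linearly independent $r$-tuple lies in $\mathcal U$ with probability at most $(|\mathcal U|/2^d)^r$. For two independent draws, a union bound gives
$$P\{\dim(\mathcal U\cap\mathcal U')\ge r\}\le(|\mathcal U|^2/2^d)^r\le(2p^{-1/3})^r.$$
Also, $|\theta^\top\theta'|\le\kappa^2|\mathcal U\cap\mathcal U'|/n$. If $P(\mathcal B)\ge p^{-\nu}/8$, then
$$\begin{aligned}\frac1{16n}&\le\big\|E\{\mathrm{sgn}(z^\top\theta)\theta\mid\theta\in\mathcal B\}\big\|_2^2\le E\big(|\theta^\top\theta'|\ \big|\ \theta,\theta'\in\mathcal B\big)\\&\le\frac{\kappa^2}n\big\{2^r+64p^{2\nu+1/3}(2p^{-1/3})^r\big\}=\frac{65}{2048\,n},\end{aligned}$$
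which is false.

*All queries.* Let the oracle answer $q_0$ whenever this is valid, and $q_\theta$ otherwise. Fix the algorithm's random seed, and let $\pi_0$ be its output when every answer is $q_0$. By a union bound over that run, the output under $P_\theta$ is $\pi_0$ with probability at least $7/8$ over $\theta$.

Suppose that the regrets of any rule under $\theta$ and $-\theta$ sum to at least $2r_0$. By symmetry, the algorithm then has regret at least $r_0$ with probability at least $1/2-1/8=3/8$ over $\theta$. Averaging over the seed gives one $\theta$ for which this holds with probability at least $3/8$. It remains to choose the parameters.

*Part (a).* We may assume $\bar\rho(\theta^\circ)>0$. Take $\epsilon$, $m$ and $a$ from the $\bar\rho$ version of Lemma 5, so that $m\le p^{1/3}$. Let $2^i$ be the largest power of two not exceeding $\min(m,\epsilon^{-\eta})$. Let $4^j$ be the largest power of four not exceeding $m/2^i$. Then
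$$4^{i+j}\ge m\min(m,\epsilon^{-\eta})/8\ge\epsilon^2/(8a^2).$$
Put $\hat\beta_s=0$, $\alpha=\kappa\epsilon/3$ and $P(Z=1)=2^i\alpha^\eta\le1$. The coefficients have size at most $\kappa a$, so (12) holds and $\theta\in\Theta(\theta^\circ)$.

The two treatments tie except on a set of probability $\alpha^\eta$, where $\Delta=2\alpha$. Hence (B4) holds. On that set, $\theta$ and $-\theta$ have opposite best treatments, so we may take $r_0=\alpha^{1+\eta}$.

*Part (b).* Put $Z=1$, $\alpha=1/2$ and $\Phi^\top\hat\beta_s=A/4$, using the feature with $y=0$. Then $\Delta\ge1/2$ and there are no ties, so (B4) holds with $C\ge2^\eta$.

Let $2^i$ be the smallest power of two that is at least $n/(\kappa^2s)$. With $K_\nu=2/\kappa$ we have $2^i\le s$. Let $4^j$ be the largest power of four not exceeding $s/2^i$. Then $\theta$ has at most $s$ nonzero entries, and $4^{i+j}\ge2^is/4\ge n/(4\kappa^2)$ gives (12).

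The best treatments under $\theta$ and $-\theta$ are opposite on a set of probability $2^{-i}$. We may therefore take $r_0=2^{-i}/4\ge\kappa^2s/(8n)$. ∎
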